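\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Classification with a Network of Support Agents: How Far a Wise Crowd Can Shrink Without Global Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network that must identify one of $m$ classes when each agent's classifier is trained on at most $k$ of them. The learning guarantee of Yao and Sundaram requires every pair of classes to share a classifier, which takes order $q^2$ agents, where $q=m/k$. We ask how far their support agents, which reject false classes without knowing the true one, can replace this requirement. We show that the right number of agents is
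\[
\Theta\Big(q^{3/2}\big/\sqrt{\min\{k,\log q\}}\Big)
\]
for all $2\le k\le m/2$. The upper bound holds for arbitrary sensors and black-box classifiers, with no assumption on how a classifier treats the classes it was not trained on. The lower bound holds for exact Bayes classifiers known in advance, and for every fusion rule that does not lose the true class when the discriminative scores increase. With a small constant fraction of this number of agents, order $\sqrt{q}$ or more false classes can remain. We also show that the number is $\Theta(q^{3/2})$ if training is limited to two rounds.
\end{abstract}

\section{INTRODUCTION}
Small devices can often store and run a classifier for a handful of classes, but not for thousands. A network of such devices can still solve a large recognition task if its members specialize in different classes and exchange their beliefs. Each member has to be trained and deployed, so the size of the network is a basic cost.

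Yao and Sundaram \cite{YS} gave a learning rule for such networks and distinguished two ways in which a false class is rejected. A \emph{source agent} knows both the true class and the false one. A \emph{support agent} does not know the true class, but finds that another of its own classes fits the data better than the false one. In their analysis, support agents only improve the rate. Correctness comes from \emph{global identifiability}, the condition that every pair of classes has a source agent. With $m$ classes and $k$ classes per agent, this takes at least $m(m-1)/(k(k-1))$ agents.

For a typical true class, only a fraction of order $k/m$ of the agents know that class. Nearly all the rejections in the network therefore come from support agents. However, training does not control which classes a support agent will reject. This leads to our question: can support agents replace source agents, with no assumption on how they behave, and how small can the network then be?

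\subsection*{Contributions}
Throughout, $2\le k\le m/2$, $\lg=\log_2$, and
\begin{equation}\label{eq:N}
q=\frac mk,\qquad r=\min\{k,\lg q\},\qquad N^*=\frac{q^{3/2}}{\sqrt r}.
\end{equation}
We give a procedure that chooses the classes of each new agent after seeing how the earlier agents are confused. It stops after $O(N^*)$ agents, and the rule of \cite{YS} then learns every class on any connected graph. Only a fraction $O(1/\sqrt{qr})$ of the pairs of classes have a source agent. The main step is a combinatorial lemma: at the critical stage, the design keeps gaining order $r$ rejections per class of a new agent, up to a slowly growing factor, even after random choices have stopped doing so.

We prove a matching lower bound, including the factor $\sqrt r$. Below the threshold, we show that $n\ge q$ agents leave $\Theta(q^2/n)$ false classes in the worst case. We also show that the saving costs nothing in the guaranteed rejection rate when $k\le m/\log^3m$, and we find the optimal size when training takes one or two rounds.

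\subsection*{Related Literature}
\subsubsection*{Distributed non-Bayesian social learning}
The framework goes back to \cite{JMST}, the min-rule is from \cite{MRS}, and trained classifiers replace likelihoods in \cite{BVMS,YS}. In \cite{MRS}, global identifiability means that every two classes give some agent different signal distributions, and it is shown to be necessary. The version in \cite{YS} also requires that agent to be trained on both classes. We remove this additional requirement.

\subsubsection*{Classification from small classifiers}
The closest work is by Ahn, \"Ozg\"ur and Pilanci \cite{AOP}. They show that order $q^2$ classifiers are needed when the label sets are fixed and the outputs on unknown classes are adversarial. They also study a stochastic model for those outputs. We allow the outputs to be arbitrary, but let the designer measure them. Output codes \cite{DB,PNGJP} use few classifiers, each trained on many classes, and pairwise coupling \cite{HT} fits a joint model to the outputs of the classifiers. Our lower bound does not cover those methods.

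\subsubsection*{Navigable graphs}
When $k=2$ and all classifiers rank the classes by one common distance, our problem becomes that of building a sparse navigable graph. Diwan et al.\ \cite{DGMMS} found the exponent $3/2$ for that problem. Conway et al.\ \cite{Con} proved the upper bound $O(m^{3/2})$, and Waizer and Danieli \cite{WD} give the lower bound $\Omega(m^{3/2})$ through the Zarankiewicz problem. Our two-round design adapts the clique argument of \cite{Con}. Our lower bound follows the strategy of \cite{DGMMS,WD}, which uses near neighborhoods with small overlaps. The independent-set adversary for two rounds is in the manner of Valiant \cite{Val}. To our knowledge, the link to support agents and the tight dependence on $k$ are new. The latter also gives a new result on navigable graphs (Corollary~\ref{cor:nav}).

\section{PROBLEM FORMULATION}
\subsection{Observation and Agent Model}
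Let $\Theta$ be a set of $m$ classes. We write $\tau$ for the true class, since the design must work for each of its $m$ values. Agent $i$ observes signals $x_{i,t}$ from a finite set, with distribution $p_i(\cdot|\tau)$. The signal profiles are i.i.d.\ over time and may be correlated across agents.

Agent $i$ is trained once, on a \emph{label set} $\Theta_i\subset\Theta$ with $1\le|\Theta_i|\le k$. Training returns a posterior $p_i(\theta|x)>0$ and a prior $p_i(\theta)>0$ on $\Theta_i$. A \emph{pool} specifies the signal distributions of the candidate agents $i=1,2,\ldots$ and the classifier that each would obtain from each label set. Classifiers for different agents or label sets need not be related.

In a \emph{Bayes pool}, all agents have the same $m$ distinct, positive signal distributions, and every classifier is the exact posterior under the uniform prior on its label set.

\subsection{Quality of Classifiers}
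For $\tau\in\Theta$ and $\theta,\theta'\in\Theta_i$, define
\begin{align*}
\ell_i^\tau(\theta)&=\sum_xp_i(x|\tau)\log\frac{p_i(\theta|x)}{p_i(\theta)},\\
D_i^\tau(\theta,\theta')&=\ell_i^\tau(\theta)-\ell_i^\tau(\theta').
\end{align*}
In the terms of \cite{YS}, for $\theta\ne\theta'$, $D_i^\theta(\theta,\theta')$ is a \emph{discriminative score}, and $D_i^\tau(\theta,\theta')$ with $\tau\notin\Theta_i$ is a \emph{confusion score}. We keep their assumption that an agent can tell its own classes apart.

\begin{assumption}\label{as:own}
Whichever label set an agent receives, its discriminative scores are positive.
\end{assumption}

All pools below satisfy Assumption~\ref{as:own}. We assume nothing about confusion scores. After training agent $i$, the designer can evaluate the numbers $\ell_i^\tau(\theta)$; in practice this means running the classifier on validation data from each class. Every classifier that is trained counts as an agent.

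\subsection{Belief Updates}
The agents communicate over any fixed connected undirected graph, and $\mathcal N_i$ contains $i$ and its neighbors. They start from uniform beliefs and run the updates of \cite{YS}:
\begin{align}
\hat\pi_{i,t}(\theta)&=\frac{p_i(\theta|x_{i,t})}{p_i(\theta)e^{-b_i(\theta)}}\,\pi_{i,t-1}(\theta),\quad\theta\in\Theta_i,\label{eq:loc}\\
\hat\pi_{i,t}(\theta)&=\max_{\theta'\in\Theta_i}\hat\pi_{i,t}(\theta'),\quad\theta\notin\Theta_i,\label{eq:fill}\\
\mu_{i,t}(\theta)&\propto\min\Big\{\pi_{i,t}(\theta),\min_{j\in\mathcal N_i}\mu_{j,t-1}(\theta)\Big\}.\label{eq:min}
\end{align}
Here $\pi_{i,t}\propto\hat\pi_{i,t}$, and both $\pi_{i,t}$ and $\mu_{i,t}$ sum to one. Our only addition is the \emph{offsets} $b_i(\theta)$, which amount to a change of the prior. They are \emph{admissible} if
\[
D_i^\theta(\theta,\theta')+b_i(\theta)-b_i(\theta')>0
\]
for all distinct $\theta,\theta'\in\Theta_i$. For $\theta\in\Theta_i$ put
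\[
R_i^\tau(\theta)=\max_{\theta'\in\Theta_i}\big(\ell_i^\tau+b_i\big)(\theta')-\big(\ell_i^\tau+b_i\big)(\theta),
\]
and put $R_i^\tau(\theta)=0$ otherwise. Agent $i$ \emph{rejects $\theta$ under $\tau$} if $R_i^\tau(\theta)>0$. With admissible offsets, no agent rejects the true class.

\subsection{Safe Rules}
Our lower bounds apply to a wider family than \eqref{eq:loc}--\eqref{eq:min}. A \emph{rule} is any method of computing a belief vector $\mu_t$ from the signals of all agents up to time $t$. It may be centralized, randomized and tailored to the pool. It \emph{discards} $\theta$ under $\tau$ if $\mu_t(\theta)\to0$ almost surely when $\tau$ is true. Its \emph{ambiguity} is the number of false classes that it does not discard, averaged over $\tau\in\Theta$. The rule \emph{learns} if its ambiguity is zero.

Some restriction on rules is necessary. In a Bayes pool, a center that relies on exact models of all $m$ classes needs only one sensor, but it is no longer partially informed. We require a rule to tolerate changes in the data that only help the classifiers on their own tasks.

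\begin{definition}\label{def:safe}
An \emph{improvement} of a trained network is a change of the signal distributions, with the classifiers and the rule held fixed, under which no discriminative score decreases. A rule is \emph{safe} if, under every improvement and every true class $\tau$, the event $\mu_t(\tau)\to0$ has probability zero.
\end{definition}

A safe rule may remain undecided after an improvement. It only has to avoid ruling out the truth.

\section{Proposed Design}
We first describe what one new agent contributes, and then how to choose its label set.

\subsection{Contribution of One Agent}
For each $\tau$, the designer keeps a list $U_\tau\ni\tau$ of the classes that have not yet been rejected under $\tau$. Define
\begin{align*}
u&=\frac1m\sum_{\tau\in\Theta}(|U_\tau|-1),\\
\Phi(K)&=\sum_{\tau\in\Theta}\big(|K\cap U_\tau|-1\big)_+ ,
\end{align*}
where $z_+=\max\{z,0\}$. The design is complete when $u=0$. We cannot predict which class a new agent will favor under $\tau$, but once ties are broken it favors only one.

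\begin{lemma}\label{lem:one}
Let agent $i$ be trained on $K$.
\begin{enumerate}
\item[(i)] There are arbitrarily small admissible offsets for which, under every $\tau$, the agent rejects all but one class of $K$. Thus at least $\Phi(K)$ entries leave the lists. If no scores tie, $b_i=0$ works.
\item[(ii)] If the agent's discriminative scores exceed $\gamma>0$, there are admissible offsets in $\{0,\gamma\}$ for which at least $\Phi(K)/4$ pairs $(\tau,\theta)$ with $\theta\in U_\tau$ have $R_i^\tau(\theta)\ge\gamma$.
\end{enumerate}
\end{lemma}

\subsection{Choice of the Label Set}
Let $h=\lfloor k/2\rfloor$, so that $h\ge k/3$.

\begin{lemma}\label{lem:key}
For any lists $U_\tau\ni\tau$, the maximum $\Phi^*$ of $\Phi(K)$ over $|K|\le k$ satisfies the following.
\begin{enumerate}
\item[(a)] $\Phi^*\ge\min\{mu,h\}$.
\item[(b)] $\Phi^*\ge\frac18ku\min\{1,u/q\}$.
\item[(c)] $\Phi^*\ge ky/6$ for every integer $y\ge1$ such that
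\begin{equation}\label{eq:y}
y\le\frac k6,\quad y\le\frac u{12},\quad\Big(2+\frac{768\,yq}{u^2}\Big)^{y}\le q.
\end{equation}
\end{enumerate}
\end{lemma}

Part (a) uses a source agent and part (b) uses a random label set. Together they would give $O(q^{3/2})$ agents. Part (c) saves the factor $\sqrt r$. It draws half of the label set at random and fills the rest with classes that happen to share unusually many lists with the first half. Since only about one class in $q$ is needed, coincidences of probability $1/q$ can be used.

\begin{algorithm}
\caption{Choosing the label sets}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Partition $\Theta$ into $\lceil q\rceil$ label sets and train one agent on each, with offsets from Lemma~\ref{lem:one}(i)
\STATE For each $\tau$, let $U_\tau$ be the classes not rejected under $\tau$
\WHILE{$u>0$}
\STATE Choose $|K|\le k$ meeting the bounds of Lemma~\ref{lem:key}
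\STATE Train a new agent on $K$, with offsets from Lemma~\ref{lem:one}(i)
\STATE Delete from each $U_\tau$ the classes it rejects under $\tau$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} summarizes the design. The lists are not needed after deployment.

\section{Analysis of Network Size}
All proofs are in the Appendix, and $c,C>0$ denote absolute constants. We begin with a form of the convergence argument of \cite{MRS,YS} that does not use global identifiability.

\begin{lemma}\label{lem:rule}
With admissible offsets, the beliefs $\mu_{j,t}$ of any agent $j$ form a safe rule. When $\tau$ is true, for every $\theta$,
\[
\liminf_{t\to\infty}-\frac{\log\mu_{j,t}(\theta)}t\ge\max_iR_i^\tau(\theta)\quad\text{a.s.}
\]
\end{lemma}

The next two theorems are our main result.

\begin{theorem}\label{thm:up}
For every pool, Algorithm~\ref{alg} stops after at most $CN^*$ agents. Under \eqref{eq:loc}--\eqref{eq:min}, every agent then learns the true class exponentially fast almost surely. If the design is interrupted after $n\ge q$ agents, the ambiguity is at most $8q^2/n$.
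\end{theorem}

\begin{theorem}\label{thm:low}
For all $2\le k\le m/2$, the following hold.
\begin{enumerate}
\item[(i)] There is a Bayes pool in which every safe rule, on every network of at most $cN^*$ agents, has ambiguity at least $c\sqrt{qr}$. In particular, it does not learn.
\item[(ii)] For $q\le n\le cN^*$, there is a Bayes pool in which every safe rule, on every network of $n$ agents, has ambiguity at least $cq^2/n$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:low}, the label sets may be chosen with full knowledge of the pool. Thus perfect classifiers, identical sensors and foresight together save only a constant factor in the worst case. The two theorems also show that the last stage of learning is abrupt. The worst-case ambiguity falls like $q^2/n$ until it is of order $\sqrt{qr}$, and a further constant factor in $n$ takes it to zero.

Small offsets may give small rejection rates. If all discriminative scores exceed $\gamma$, the bound of \cite{YS} guarantees rate $\gamma$ under global identifiability. The next result obtains the same guarantee from the smaller network. It concerns the decay of beliefs, which should not be confused with that of error probabilities \cite{SCMS}.

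\begin{theorem}\label{thm:rate}
Suppose that all discriminative scores in the pool exceed $\gamma>0$. Then one can train at most $C(N^*+q\log k)$ agents so that, for every agent $j$, true class $\tau$ and $\theta\ne\tau$,
\[
\liminf_{t\to\infty}-\frac{\log\mu_{j,t}(\theta)}t\ge\gamma\quad\text{a.s.}
\]
This number is $O(N^*)$ if $k\le m/\log^3m$. If the designer knows each $\ell_i^\tau(\theta)$ only to within $\gamma/4$, the same holds with rate $\gamma/2$.
\end{theorem}

Algorithm~\ref{alg} trains agents one at a time. An \emph{$L$-round design} chooses the label sets in $L$ batches, each a deterministic function of the scores of the earlier batches. Let $N_L$ be the least $n$ for which some $L$-round design, in every pool, trains at most $n$ agents that admit a safe rule that learns.

\begin{theorem}\label{thm:rounds}
$N_1$ is the least number of $k$-sets that cover all pairs of classes, so $N_1=\Theta(q^2)$. Moreover,
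\[
\frac{q^{3/2}}{50}\le N_2\le\sqrt2\,\lceil m/h\rceil^{3/2}+1 ,
\]
so $N_2=\Theta(q^{3/2})$. Both upper bounds are attained with the updates \eqref{eq:loc}--\eqref{eq:min}.
\end{theorem}

The statement on $N_1$ is the analogue of the bound in \cite{AOP}. It says that global identifiability is exactly what is needed when no confusion score is ever inspected. One inspection gives the exponent $3/2$, and the factor $\sqrt r$ requires more.

Finally, consider $m$ points and a distance $d$ such that, for each $\tau$, the values $d(\tau,\cdot)$ are distinct and smallest at $\tau$. A graph on these points is \emph{navigable} if, for each $\tau$, every $\theta\ne\tau$ has a neighbor closer to $\tau$.

\begin{corollary}\label{cor:nav}
Every such point set has a navigable graph that is a union of at most $CN^*$ cliques of size at most $k$. Some Euclidean point sets require at least $cN^*$ such cliques.
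\end{corollary}

For $k\le\lg q$ we have $N^*=m^{3/2}/k^2$. Hence the $O(m^{3/2})$ edges of \cite{Con} can be required to come from cliques of logarithmic size at no extra cost in order.

\section{Numerical Illustration}
We have not optimized the constant in Theorem~\ref{thm:up}, and at moderate sizes the two-round design has the better guarantee. Table~\ref{tab} compares its bound with the number $m(m-1)/(k(k-1))$ that global identifiability requires. The entries are evaluations of these formulas and hold for every pool. They are not simulation results.

\begin{table}[h]
\centering
\caption{Number of agents}\label{tab}
\begin{tabular}{rrrr}
\hline
$m$&$k$&All pairs (at least)&Two rounds (at most)\\
\hline
1,000&2&499,500&44,722\\
1,000&4&83,250&15,812\\
10,000&2&49,995,000&1,414,214\\
10,000&10&1,111,000&126,492\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
Support agents can replace source agents for all but a vanishing fraction of the pairs of classes as $m/k$ grows, whatever the classifiers do on unfamiliar data. The worst-case network size for safe learning is $\Theta(N^*)$.

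We do not know whether an additive term is needed in Theorem~\ref{thm:rate} when $k$ is close to $m$, or how many training rounds are needed to reach $O(N^*)$. It would also be useful to measure how far below the worst case Algorithm~\ref{alg} stops on image data.

\appendix

\section*{Proof of Lemma \ref{lem:one}}
(i) By Assumption~\ref{as:own}, all sufficiently small offsets are admissible. The offsets for which $\ell_i^\tau+b_i$ has a tie for some $\tau$ lie on finitely many hyperplanes. Choose $b_i$ outside them. Under each $\tau$ the maximizer is then unique, so at least $(|K\cap U_\tau|-1)_+$ members of $U_\tau$ are rejected.

(ii) All offsets in $\{0,\gamma\}$ are admissible. Choose them independently and uniformly. Fix $\tau$ with $K\cap U_\tau\ne\emptyset$, and let $w$ maximize $\ell_i^\tau$ on this set. Any other $\theta\in K\cap U_\tau$ has $R_i^\tau(\theta)\ge\gamma$ when $b_i(w)=\gamma$ and $b_i(\theta)=0$, which has probability $1/4$. The expected number of such pairs is therefore at least $\Phi(K)/4$. \qed

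\section*{Proof of Lemma \ref{lem:key}}
\emph{Part (a).} There are $mu$ pairs $(\tau,\theta)$ with $\theta\in U_\tau\setminus\{\tau\}$. Choose $\min\{mu,h\}$ of them, and let $K$ consist of all the classes in these pairs. Since $\tau\in U_\tau$, each chosen pair contributes one to $\Phi(K)$.

\emph{Part (b).} Let $K$ be a uniform $k$-subset of $\Theta$, and write $U_\tau=\{e_0,\ldots,e_v\}$. Then $(|K\cap U_\tau|-1)_+$ counts the $e_j\in K$ for which an earlier element is also in $K$. Since $(k-1)/(m-1)\ge1/(2q)$, the element $e_j$ is counted with probability at least
\[
\frac1q\big(1-e^{-j/(2q)}\big)\ge\frac1{4q}\min\{1,j/q\}.
\]
The function $\psi(v)=\int_0^v\min\{1,z/q\}\,dz$ is convex and is at most $\sum_{j=1}^v\min\{1,j/q\}$ at integers $v$. Summing over $\tau$ and using Jensen's inequality gives
\[
\mathbb E\,\Phi(K)\ge\frac m{4q}\psi(u)\ge\frac{ku}8\min\{1,u/q\}.
\]

\emph{Part (c).} Let $s=\lfloor u/3\rfloor$. Since $u\ge12y$, we have $s\ge u/4\ge3y$. Split each list with more than $s$ members into a \emph{head} $H_\tau$ of size $s$ and a \emph{tail}. The number of pairs $(\tau,\theta)$ with $\theta$ in the tail of $U_\tau$ is at least $m(u-s)\ge2ms$.

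For each $\theta$, divide its pairs into disjoint \emph{bundles} of $s$ pairs, leaving fewer than $s$ unused. Call $\theta$ the \emph{owner} of these bundles. There are at least $m$ bundles. Each has $s$ heads, one for each of its pairs, and we count equal heads separately. A set $Z$ \emph{hits} a bundle if it meets at least $y$ of these heads.

Let $Z$ consist of $h$ independent uniform draws from $\Theta$. We claim that
\begin{equation}\label{eq:hit}
\Pr(Z\text{ hits a given bundle})\ge\frac1{6q}.
\end{equation}
If some class lies in at least $y$ heads of the bundle, it suffices to draw that class. This has probability at least $1-e^{-h/m}\ge h/(2m)\ge1/(6q)$.

Otherwise every class lies in fewer than $y$ of the heads. We first make more draws and then keep only $h$ of them. Put
\[
M=\max\{h,\lceil8ym/s^2\rceil\}.
\]
In an infinite sequence of independent uniform draws, let $X_l$ be the number of heads met by the first $l$ draws. Let $T$ be the first $l$ with $X_l\ge y$. While $X_l<y$, at least $s/2$ heads are unmet, and the next draw meets each with probability $s/m$. Also $X_{T\wedge M}<2y$, because one draw meets fewer than $y$ heads. Hence
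\[
2y\ge\mathbb EX_{T\wedge M}\ge\frac{s^2}{2m}\mathbb E[T\wedge M]\ge\frac{s^2M}{2m}\Pr(T>M),
\]
and so $\Pr(T\le M)\ge1/2$.

If $T\le M$, consider the draws up to time $T$ at which $X_l$ increased. There are at most $y$ of them, and they alone hit the bundle. Independently of the draws, keep a uniform $h$-subset of the first $M$ indices. The retained draws are distributed as $Z$. Since $y\le k/6\le h/2$, any given set of at most $y$ indices is retained with probability at least
\[
\prod_{j=0}^{y-1}\frac{h-j}{M-j}\ge\Big(\frac h{2M}\Big)^y.
\]
From $M\le h+8ym/s^2$, $h\ge k/3$ and $s\ge u/4$, we get $2M/h\le2+768yq/u^2$. By \eqref{eq:y}, the last display is at least $1/q$. Thus $Z$ hits the bundle with probability at least $1/(2q)$, which proves \eqref{eq:hit}.

By \eqref{eq:hit}, some outcome $Z$ hits at least $m/(6q)=k/6$ bundles. Choose $\lceil k/6\rceil$ of them and add their owners to $Z$. The resulting set $K$ has at most $h+\lceil k/6\rceil\le k$ elements. The chosen bundles contain at least $ky/6$ distinct pairs $(\tau,\theta)$ such that $K$ meets $H_\tau$ and contains the tail element $\theta$. Whenever $K$ meets $H_\tau$, the number $|K\cap U_\tau|-1$ is at least the number of tail elements of $U_\tau$ in $K$. Therefore $\Phi(K)\ge ky/6$. \qed

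\section*{Proof of Lemma \ref{lem:rule}}
For $\theta,\theta'\in\Theta_i$, the quantity $\log(\pi_{i,t}(\theta)/\pi_{i,t}(\theta'))$ is a sum of $t$ bounded i.i.d.\ terms with mean $D_i^\tau(\theta,\theta')+b_i(\theta)-b_i(\theta')$. By \eqref{eq:fill}, the classes outside $\Theta_i$ share the largest entry of $\pi_{i,t}$, which lies in $[1/m,1]$. The strong law therefore gives $-t^{-1}\log\pi_{i,t}(\theta)\to R_i^\tau(\theta)$ almost surely.

By admissibility and \eqref{eq:fill}, $\pi_{i,t}(\tau)$ is eventually a largest entry for every $i$. All entries are positive, so $\eta=\inf_{i,\,t\ge0}\pi_{i,t}(\tau)>0$ almost surely. The normalizing sum in \eqref{eq:min} is at most $\sum_\theta\pi_{i,t}(\theta)=1$. By induction, $\mu_{j,t}(\tau)\ge\eta$ for all $j$ and $t$. An improvement preserves admissibility, so this proves safety.

It also follows that each normalizing sum is at least $\eta$. Applying \eqref{eq:min} along a path of length $d$ from $i$ to $j$ gives $\mu_{j,t}(\theta)\le\eta^{-d-1}\pi_{i,t-d}(\theta)$ for $t>d$. This proves the rate. \qed

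\section*{Proof of Theorem \ref{thm:up}}
By Lemma~\ref{lem:rule}, every class outside $U_\tau$ is discarded exponentially fast under $\tau$. Hence the ambiguity is at most $u$, and it remains to track $u$. Each pass of the loop lowers $u$ by at least $\Phi(K)/m$. Put $u_0=\sqrt{qr}$. Then $1\le r\le q\le N^*$ and
\[
N^*=q^2/u_0=qu_0/r.
\]

\emph{Long lists.} After initialization each list has at most $\lceil q\rceil$ members, so $u\le q$. By Lemma~\ref{lem:key}(b), each further agent lowers $u$ by at least $u^2/(8q^2)$, and so raises $1/u$ by at least $1/(8q^2)$. After $n\ge\lceil q\rceil$ agents,
\[
\frac1u\ge\frac1q+\frac{n-\lceil q\rceil}{8q^2}\ge\frac n{8q^2},
\]
with $1/0=\infty$. This proves the last assertion of the theorem. It also shows that $u\le u_0$ after at most $\lceil8N^*\rceil$ agents.

\emph{Intermediate lists.} Let $J=\lceil\lg r\rceil$. Suppose that
\begin{equation}\label{eq:band}
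2^{-j}u_0<u\le2^{1-j}u_0\quad\text{with }1\le j\le J.
\end{equation}
We claim that $\Phi(K)\ge kr/(864j)$. Since $r^3\le9\cdot2^r\le9q$,
\[
u>\frac{u_0}{2r}=\frac12\sqrt{q/r}\ge\max\Big\{\frac12,\frac r6\Big\}.
\]
Put $y=\lfloor r/(72j)\rfloor$. If $y=0$, then $r<72j$ and $mu\ge h$, so Lemma~\ref{lem:key}(a) gives $\Phi(K)\ge k/3\ge kr/(864j)$.

If $y\ge1$, then $y\le r/72\le\min\{k/6,u/12\}$. Also $yq/u^2\le4^j/72$, and therefore
\[
\Big(2+\frac{768yq}{u^2}\Big)^y\le(2+11\cdot4^j)^y\le2^{6jy}\le2^r\le q.
\]
Lemma~\ref{lem:key}(c) applies. Since $y\ge r/(144j)$, the claim follows.

Each agent added in the range \eqref{eq:band} thus lowers $u$ by at least $r/(864jq)$. The range has width $2^{-j}u_0$, so there are at most $1+864j2^{-j}N^*$ such agents. The sum over $j$ is at most $J+1728N^*$, and $J\le r\le N^*$.

\emph{Short lists.} Now $u\le u_0/r$. By Lemma~\ref{lem:key}(a), every further agent except possibly the last removes at least $k/3$ entries. There are at most $1+3mu_0/(kr)=1+3N^*$ such agents.

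The three stages together use $O(N^*)$ agents. \qed

\section*{Proof of Theorem \ref{thm:low}}
We first give a condition under which a safe rule must keep a false class. We then construct lists that no label set can shorten by much, and realize them in a Bayes pool.

\begin{lemma}\label{lem:shield}
Let $\theta\ne\tau$. Suppose that
\begin{equation}\label{eq:shield}
D_i^\tau(\theta,\theta')\ge D_i^\theta(\theta,\theta')
\end{equation}
for every agent $i$ with $\theta\in\Theta_i$ and every $\theta'\in\Theta_i\setminus\{\theta\}$. Then no safe rule discards $\theta$ under $\tau$.
\end{lemma}
\begin{proof}
Replace the joint signal distribution of class $\theta$ by that of class $\tau$. Only the discriminative scores $D_i^\theta(\theta,\cdot)$ change, and by \eqref{eq:shield} none decreases. This is an improvement. A rule that discards $\theta$ under $\tau$ would now have $\mu_t(\theta)\to0$ almost surely when $\theta$ is true.
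\end{proof}

Partition $\Theta$ into sets $A$ and $B$ with $|A|=\lceil m/2\rceil$ and $|B|=\lfloor m/2\rfloor$.

\begin{lemma}\label{lem:sets}
There is an absolute constant $c_0\in(0,1]$ with the following property. For $\sqrt{qr}\le u\le q$ and $\rho=u^2/q$, there are sets $S_\tau\subseteq A$, $\tau\in B$, with $\sum_\tau|S_\tau|\ge c_0mu$ and
\begin{equation}\label{eq:excess}
\sum_{\tau\in B}\big(|K\cap S_\tau|-1\big)_+\le7k\rho\quad\text{whenever }|K|\le k.
\end{equation}
\end{lemma}
\begin{proof}
Since $\rho\ge r$, either $\rho\ge\lg q$ or $k\le\rho<\lg q$. It suffices to consider $|K|=k$.

\emph{Case $\rho\ge\lg q$.} Put each member of $A$ in each $S_\tau$ independently with probability $u/m$. Fix $K$, and let $Y_\tau=(|K\cap S_\tau|-1)_+$ and $\lambda=u/q\le1$. Since $\Pr(|K\cap S_\tau|=j)\le\lambda^j/j!$,
\[
\mathbb E\,2^{Y_\tau}\le1+\sum_{j\ge2}\frac{2^{j-1}\lambda^j}{j!}\le1+3\lambda^2.
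\]
The $Y_\tau$ are independent and $m\lambda^2=k\rho$, so
\[
\mathbb E\,2^{\sum_\tau Y_\tau}\le e^{3k\rho/2}\le2^{3k\rho}.
\]
There are at most $(eq)^k\le q^{3k}\le2^{3k\rho}$ choices of $K$. By Markov's inequality and a union bound, \eqref{eq:excess} fails with probability at most $2^{-k\rho}\le1/4$.

The total size $\sum_\tau|S_\tau|$ is binomial with mean at least $mu/5>1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB}. So the total size is at least $mu/10$ with probability at least $1/2$, and some outcome has both properties.

\emph{Case $k\le\rho<\lg q$.} If $m$ is below an absolute constant, take one $S_\tau$ to be a singleton and the others empty, and choose $c_0$ small enough. Otherwise, Bertrand's postulate gives an odd prime $\nu$ with $\frac12\sqrt{|B|}\le\nu\le\sqrt{|B|}$. Let $w=\lfloor\sqrt{\rho/k}\rfloor=\lfloor u/\sqrt m\rfloor$. Then $1\le w\le\sqrt{\lg m}<\nu$.

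Identify $\nu^2$ members of $A$, and also $\nu^2$ members of $B$, with $\mathbb F_\nu^2$. For these $\tau\in B$ define
\[
S_\tau=\tau+\{(z,jz^2):z\in\mathbb F_\nu\setminus\{0\},\ 1\le j\le w\},
\]
and leave the other sets empty. This is a union of $w$ parabolas, each a standard Sidon set. The total size is $\nu^2(\nu-1)w$, which is at least a constant times $mu$.

Consider two points with difference $(d,e)\ne(0,0)$. The number of sets containing both is at most the number of triples $(j,j',z)$ with
\[
j(z+d)^2-j'z^2-e=0.
\]
For fixed $j,j'$, the left side is a nonzero polynomial in $z$. Indeed, its quadratic coefficient is nonzero if $j\ne j'$, its linear coefficient is nonzero if $d\ne0$, and otherwise it equals $-e\ne0$. So two points lie in at most $2w^2$ common sets. The left side of \eqref{eq:excess} is then at most
\[
\sum_\tau\binom{|K\cap S_\tau|}2\le\binom k2\,2w^2\le k\rho.\qedhere
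\]
\end{proof}

\emph{The pool.} Fix $u$ and the sets from Lemma~\ref{lem:sets}. Give the members of each $S_\tau$ the distinct ranks $1,\ldots,|S_\tau|$. Let $\mathbf e_\theta$ be the standard basis of $\mathbb R^\Theta$, and for $\theta\in A$ let
\[
a_\theta=\mathbf e_\theta+\sum_{\tau\in B:\,\theta\in S_\tau}\operatorname{rank}_\tau(\theta)\,\mathbf e_\tau .
\]
For a small $\epsilon>0$, put $v_\theta=\epsilon a_\theta$ for $\theta\in A$ and $v_\tau=\mathbf e_\tau/2$ for $\tau\in B$. On the signal space $\Theta\times\{-1,1\}$, define
\[
p\big((z,\sigma)\,|\,\theta\big)=\frac{1+\sigma v_\theta(z)}{2m}.
\]
These distributions are positive and distinct. In the resulting Bayes pool,
\[
D^\tau(\theta,\theta')=\sum_xp(x|\tau)\log\frac{p(x|\theta)}{p(x|\theta')}
\]
for every agent that knows $\theta$ and $\theta'$. The discriminative scores are Kullback--Leibler divergences, so Assumption~\ref{as:own} holds. Summing over $\sigma$ gives
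\begin{multline}\label{eq:inner}
m\big(D^\tau(\theta,\theta')-D^\theta(\theta,\theta')\big)\\
=\langle v_\tau-v_\theta,\ \artanh v_\theta-\artanh v_{\theta'}\rangle,
\end{multline}
where $\artanh$ acts on each coordinate.

Let $\tau\in B$ and $\theta\in S_\tau$. For $\theta'\in A$, the right side of \eqref{eq:inner} is
\[
\tfrac\epsilon2\big(a_\theta(\tau)-a_{\theta'}(\tau)\big)+O(\epsilon^2).
\]
For $\theta'\in B\setminus\{\tau\}$, it is
\[
\tfrac\epsilon2a_\theta(\tau)+\epsilon\artanh(\tfrac12)\,a_\theta(\theta')+O(\epsilon^2).
\]
There are finitely many triples. We can therefore fix $\epsilon$ so that \eqref{eq:shield} holds for all $\theta'\ne\theta$, except when $\theta'=\tau$ or $\theta'$ is a member of $S_\tau$ of larger rank than $\theta$.

\emph{Counting.} Say that $K$ \emph{exposes} the pair $(\tau,\theta)$, where $\theta\in S_\tau$, if $K$ contains $\theta$ and one of these exceptional classes $\theta'$. For each $\tau$, it exposes at most $(|K\cap S_\tau|-1)_++\mathbf 1\{\tau\in K\}$ pairs. By \eqref{eq:excess} and $\rho\ge1$, one label set exposes at most $8k\rho$ pairs.

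If no label set exposes $(\tau,\theta)$, then by Lemma~\ref{lem:shield} no safe rule discards $\theta$ under $\tau$. With $n$ agents, the ambiguity is therefore at least
\[
\frac{c_0mu-8nk\rho}m=c_0u-\frac{8nu^2}{q^2}.
\]
This is at least $c_0u/2$ if $n\le c_1q^2/u$, where $c_1=c_0/16$.

For (i), take $u=\sqrt{qr}$, so that $q^2/u=N^*$. For (ii), take $u=c_1q^2/n$, which lies in $[\sqrt{qr},q]$ when $q\le n\le c_1N^*$. Both statements follow with $c=c_0c_1/2$. \qed

\section*{Proof of Theorem \ref{thm:rate}}
Start from $U_\tau=\Theta$ and run the loop of Algorithm~\ref{alg} with the offsets of Lemma~\ref{lem:one}(ii). Delete $\theta$ from $U_\tau$ only when $R_i^\tau(\theta)\ge\gamma$. Each agent lowers $u$ by at least $\Phi(K)/(4m)$.

While $u>q$, Lemma~\ref{lem:key}(b) shows that each agent multiplies $u$ by at most $1-1/(32q)$. Initially $u<m=kq$, so $u\le q$ after at most $1+32q\log k$ agents. From there, the three stages in the proof of Theorem~\ref{thm:up} apply with each decrease divided by four. (In the last stage, once fewer than $h$ entries remain, one agent with zero offsets that contains all the remaining pairs removes them.) These stages take $O(N^*)$ agents, and Lemma~\ref{lem:rule} gives the rate.

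If $q\ge\log^3m$, then $\log k\le q^{1/3}=O(\sqrt{q/r})$, so $q\log k=O(N^*)$.

Finally, run the same procedure on estimated scores. The estimated discriminative scores exceed $\gamma/2$, so $\tau$ is the estimated top scorer whenever $\tau\in K$ and is never deleted from $U_\tau$. The counting in Lemma~\ref{lem:one}(ii) is unchanged. The offsets are admissible for the true scores, and an estimated gap of $\gamma$ is a true gap of at least $\gamma/2$. The last agent needs no estimates, since it is a source agent for the remaining pairs. \qed

\section*{Proof of Theorem \ref{thm:rounds}}
\emph{Upper bounds.} If every pair lies in a label set, zero offsets suffice by Lemma~\ref{lem:rule}. Split $\Theta$ into $\beta=\lceil m/h\rceil\le3q+1$ blocks of size at most $h$. The unions of two blocks cover all pairs, so the covering number lies between $m(m-1)/(k(k-1))$ and $\binom\beta2$.

For two rounds, arrange the blocks in $G$ groups of $g=\lceil\sqrt{2\beta}\rceil$ blocks, the last possibly smaller. In the first round, train an agent on each union of two blocks of the same group. If the last group is a single block, train one agent on it. This uses at most
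\[
\beta(g-1)/2+1\le\beta^{3/2}/\sqrt2+1
\]
agents. Give them the offsets of Lemma~\ref{lem:one}(i).

Any two classes in a group now share an agent, so each list has at most one member in each group. At most $m(G-1)$ pairs $(\tau,\theta)$ with $\theta\in U_\tau\setminus\{\tau\}$ remain. In the second round, assign $h$ of these pairs to each new agent. This uses at most $\beta(G-1)\le\beta^2/g\le\beta^{3/2}/\sqrt2$ agents, and every remaining pair has a source agent.

\emph{Pools with prescribed winners.} Choose any $w_{i,K}(\tau)\in K$, subject to $w_{i,K}(\tau)=\tau$ when $\tau\in K$. Let class $\tau$ always emit the signal $\tau$. On signal $x$, let agent $i$ with label set $K$ output a posterior proportional to $2$ at $w_{i,K}(x)$ and to $1$ at its other classes. With uniform priors, all discriminative scores equal $\log2$. If $\theta\ne\tau$ is the winner under $\tau$ for every agent that knows $\theta$, then \eqref{eq:shield} holds and no safe rule learns.

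In a one-round design, we can arrange this for any pair $\{\tau,\theta\}$ that lies in no label set. This proves the assertion on $N_1$.

\emph{Lower bound for two rounds.} Suppose that a successful design always uses at most $n\le q^{3/2}/50$ agents. Then $n\ge1$, so $q>4$. Call two classes \emph{linked} if they are equal or share a first-round label set. Let $V$ consist of the classes that lie in at most $2n/q$ first-round label sets. By averaging, $|V|\ge m/2$. Each member of $V$ is linked to at most $\max\{1,k\sqrt q/25\}\le k\sqrt q/4$ classes.

Let $s=\lfloor\sqrt q\rfloor$. For each $\tau\in V$, pick $\theta_{\tau,1},\ldots,\theta_{\tau,s}$ in turn, uniformly among the members of $V$ linked neither to $\tau$ nor to an earlier pick for $\tau$. At most $sk\sqrt q/4\le m/4$ classes are excluded at each step, so at least $m/4$ are available.

Fix a $k$-set $K$. At most $ks$ picks are made for classes $\tau\in K$, and each lands in $K$ with conditional probability at most $4/q$. The probability that $K$ contains at least $11k$ of the pairs $(\tau,\theta_{\tau,l})$ is at most
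\[
\binom{ks}{11k}\Big(\frac4q\Big)^{11k}\le\Big(\frac{4es}{11q}\Big)^{11k}\le q^{-11k/2}.
\]
There are at most $q^{3k}$ sets $K$. We can thus fix the picks so that every label set contains fewer than $11k$ of these pairs.

For $\tau\in V$, a first-round label set contains at most one of $\tau,\theta_{\tau,1},\ldots,\theta_{\tau,s}$. If it contains one, make that class its winner under $\tau$. Choose the other first-round winners in any permitted way. This determines the second-round label sets.

There are at least $ms/2\ge m\sqrt q/4$ pairs $(\tau,\theta_{\tau,l})$. All the label sets together contain fewer than $11kn\le11m\sqrt q/50$ of them. So some pair $(\tau,\theta)$ lies in no label set. Make $\theta$ the winner under $\tau$ for every second-round agent that knows $\theta$. It is then the winner under $\tau$ for all agents that know it, and no safe rule learns. This is a contradiction. \qed

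\section*{Proof of Corollary \ref{cor:nav}}
Run Algorithm~\ref{alg} with the scores $\ell_i^\tau(\theta)=-d(\tau,\theta)$ and zero offsets. The count in Theorem~\ref{thm:up} uses only that each label set has a unique top scorer under $\tau$, which is $\tau$ when $\tau$ is present. At termination, every $\theta\ne\tau$ shares a label set with a point closer to $\tau$. The cliques on the label sets therefore form a navigable graph.

For the lower bound, use the points $v_\theta$ from the proof of Theorem~\ref{thm:low}, with $u=\sqrt{qr}$. For $\tau\in B$, the squared distance from $v_\tau$ to $v_{\theta'}$ is $\frac14-\epsilon a_{\theta'}(\tau)+O(\epsilon^2)$ if $\theta'\in A$, and it is $\frac12$ if $\theta'\in B\setminus\{\tau\}$. For small $\epsilon$ and $\theta\in S_\tau$, every other point is thus strictly farther from $v_\tau$ than $v_\theta$ is, except for $v_\tau$ and the members of $S_\tau$ of larger rank. This remains true after a small perturbation that makes the distances distinct.

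The cliques of a navigable graph must therefore expose all of the at least $c_0m\sqrt{qr}$ pairs. Each clique exposes at most $8kr$ of them, so at least $c_0N^*/8$ cliques are needed. \qed

\end{document}
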